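# Convergence of SCRAAN via a Single Penalty Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Ardeshir, Xu and Yang (2022) minimize a fairness-promoting loss with a stochastic compositional algorithm called SCRAAN. Their main theorem bounds the mean squared gradient by $O((n/T)^{2/5})$ after $T$ iterations on $n$ samples, for both SGD and AMSGrad updates. We give a short, self-contained proof that covers the two updates at once. It treats SCRAAN as alternating descent on one smooth penalty function and never bounds the accumulated error of the moving averages. The algorithm and its parameters are unchanged. With retuned step sizes and batch size $B$, the same argument gives the rate $O(\sqrt{n/(BT)})$.

## 1. Introduction

A classifier trained on biased representations can make predictions that depend on sensitive attributes. The Robust Adversarial Attribute Neighbourhood (RAAN) loss of Qi et al. (2022) counters this by weighting samples according to their similarity to members of other protected groups. The loss is an average of $n$ ratios of expectations, so a plain mini-batch gradient is biased. SCRAAN therefore stores a moving average of each numerator and denominator, and refreshes it when the corresponding sample is drawn.

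The difficulty is that the model keeps moving while a stored value waits to be refreshed. The original proof groups the iterations by sample, computes moments of the waiting times, and solves an error recursion in each group. It then treats SGD and AMSGrad separately. This takes six lemmas beyond the regularity estimates.

We ask two questions. *Must the accumulated error of the stored values be bounded at all? Do the two updates need different proofs?* The answer to both is no. Add a multiple of the mean squared error of the stored values to the objective. The sum is smooth in the model parameters, so a single Taylor expansion accounts for the whole effect of a model update, including its effect on stale values. What this update can lose is proportional to the current error. For a suitable penalty weight, the refresh gains the same amount, and the two cancel.

Our contributions are as follows.

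- We prove Theorem 1 of Qi et al. (2022) from elementary regularity estimates and one further lemma. No waiting times, error recursion, auxiliary iterates or outside convergence results are used.
- The proof allows every batch size and every $\eta_1\in[0,1)$, $\eta_2\in[0,1]$. It includes the clipping step and the use of the same samples for values and gradients.
- The same lemma gives a faster rate for other step sizes.

## 2. Related Work

**Coupled Compositional Optimization.** Tracking an inner function by a moving average is the method of M. Wang et al. (2017). The analysis of SCRAAN follows that of SOAP (Qi et al., 2021), with an AMSGrad part that draws on Chen et al. (2021a). Faster rates are known for modified algorithms, such as MOAP (G. Wang et al., 2022), SOX (B. Wang and Yang, 2022) and variance-reduced methods (Jiang et al., 2026).

The SOX analysis already avoids waiting times. It averages the error over all $n$ stored values and views their update as stochastic block coordinate descent. We borrow both ideas. That analysis then combines a recursion for this error with two further lemmas, for an algorithm whose gradient momentum is tuned to the target accuracy. We need only the effect of one refresh at a fixed model.

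**Single-Timescale Analysis.** The closest argument to ours is that of Chen et al. (2021b), extended by Shen and Chen (2022). For alternating SGD, they use the objective plus a squared tracking error as a Lyapunov function and exploit the smoothness of the tracked map. Our penalty function has this form, and that use of smoothness is their idea. Chen et al. bound the two summands in separate lemmas and balance the step sizes to cancel a term involving the mean update direction. We expand the sum as one function. That term then never appears, and momentum has to be handled only once.

**Adam-Style Updates.** AMSGrad is due to Reddi et al. (2018). We remove its momentum by summation by parts, as in Alacaoglu et al. (2020, Lemma 1 and Theorem 4). Our identity (7) is a version of theirs, applied to the preconditioned gradient of the penalty function.

## 3. The RAAN Loss

### 3.1 Notations

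There are $n$ samples, each with a label and a sensitive attribute. The neighbourhood $\mathcal P_i$ consists of the samples with the same label as sample $i$ and a different attribute. It is assumed nonempty, and $i\notin\mathcal P_i$.

The vector $w\in\mathbb R^d$ holds the trainable parameters. These are the classification head for RAAN, and both head and encoder for the variant RL-RAAN. Sample $j$ has loss $\ell_j(w)$ and a unit-norm representation $z_j$. We write $s_{ij}(w)=z_i^\top z_j$, which is constant in $w$ for RAAN. Norms are Euclidean for vectors and operator norms for matrices.

### 3.2 RAAN Objective

For a temperature $\tau>0$, let

$$
g_{ij}(w)=e^{s_{ij}(w)/\tau}\begin{pmatrix}\ell_j(w)\\1\end{pmatrix},\qquad
g_i=\frac1{|\mathcal P_i|}\sum_{j\in\mathcal P_i}g_{ij},\qquad
f(x)=\frac{x_1}{x_2}.
$$

The convergence theorem concerns

$$
R(w)=\frac1n\sum_{i=1}^n f(g_i(w)),\qquad
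\nabla R(w)=\frac1n\sum_{i=1}^n\nabla g_i(w)^\top\nabla f(g_i(w)).
$$

Qi et al. multiply every $g_{ij}$ by a common positive factor. Dividing it out of the $g_{ij}$, the stored values and the clipping threshold changes neither $R$ nor the model iterates, so we omit it.

## 4. Stochastic Compositional Optimization for RAAN

SCRAAN keeps a table $u_t=(u_{1,t},\dots,u_{n,t})$ of vectors in $\mathbb R^2$. Let $\Pi(x)=(x_1,\max\{x_2,\underline u\})$ denote clipping at a threshold $\underline u$.

**Algorithm 1 (SCRAAN, iteration $t$).**

1. Draw a uniformly random set $\mathcal B_t$ of $B$ samples. For $i\in\mathcal B_t$, let $\widehat{\mathcal P}_i=\mathcal P_i\cap\mathcal B_t$. If this is empty, replace it by one uniformly drawn element of $\mathcal P_i$. Let $\hat g_i$ be the average of $g_{ij}$ over $j\in\widehat{\mathcal P}_i$.
2. Set $u_{i,t+1}=\Pi\big((1-\gamma)u_{i,t}+\gamma\hat g_i(w_t)\big)$ for $i\in\mathcal B_t$, and $u_{i,t+1}=u_{i,t}$ otherwise.
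3. Compute $G_t=\frac1B\sum_{i\in\mathcal B_t}\nabla\hat g_i(w_t)^\top\nabla f(u_{i,t+1})$.
4. Update
$$h_{t+1}=\eta_1h_t+(1-\eta_1)G_t,\qquad w_{t+1}=w_t-\alpha D_{t+1}h_{t+1}.$$
   - *SGD:* $\eta_1=0$ and $D_t=I$.
   - *AMSGrad:* $D_t=\operatorname{diag}(\epsilon+\hat v_t)^{-1/2}$ with $\epsilon>0$, where coordinatewise $\hat v_{t+1}=\max\{\hat v_t,\ \eta_2\hat v_t+(1-\eta_2)G_t^2\}$.

The original algorithm leaves the empty case in step 1 unspecified. With our convention, $B=1$ gives one uniform sample and one uniform neighbour, which is the scheme analysed in the original proof.

Throughout, $O(\cdot)$ hides only $\epsilon$, $\eta_1$ and the constants of Assumption 1 in the Appendix. In particular, it is uniform in $n,B,T,d,\alpha$ and $\gamma$.

**Theorem 1.** *Let Assumption 1 hold and let $T>n$. Run Algorithm 1 with*

$$\alpha=n^{-2/5}T^{-3/5},\qquad \gamma=(n/T)^{2/5},$$

*using either SGD, or AMSGrad with $\eta_1\in[0,1)$ and $\eta_2\in[0,1]$. Then*

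$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla R(w_t)\|^2\Big]=O\Big(\frac{n^{2/5}}{T^{2/5}}+\frac dT\Big),
$$

*and the term $d/T$ is absent for SGD.*

**Remark.** Since $1/T\le(n/T)^{2/5}$, this gives the bound of Qi et al., whose AMSGrad constant also depends on $d$. They state the condition $\eta_1\le\sqrt{\eta_2}\le1$ and use strict inequalities in the proof. Theorem 1 covers their whole stated range except $\eta_1=\eta_2=1$. There the claim is false, because with $h_1=0$ the model never moves.

**Corollary 1.** *Under Assumption 1 there is a constant $K\ge1$ such that, for $T\ge n/B$, the choices $\gamma=\sqrt{n/(BT)}$ and $\alpha=K^{-1}\sqrt{B/(nT)}$ improve the bound to $O\big(\sqrt{n/(BT)}+d/T\big)$.*

The order $\sqrt{n/(BT)}$ is known for MOAP and SOX. The corollary shows that SCRAAN reaches it without changing its updates.

## 5. Conclusion

The two updates in each iteration of SCRAAN act on one smooth penalty function, and the error of the stored values cancels between them. This proves the convergence theorem for SGD and AMSGrad together, and gives a faster rate for retuned step sizes.

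## References

- A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher (2020). A new regret analysis for Adam-type algorithms. *ICML*. arXiv:2003.09729.
- T. Chen, Y. Sun and W. Yin (2021a). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Processing*. arXiv:2008.10847.
- T. Chen, Y. Sun and W. Yin (2021b). Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781.
- W. Jiang, S. Yang, Y. Wang, L. Zhang and Z. Li (2026). Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723.
- Q. Qi, S. Ardeshir, Y. Xu and T. Yang (2022). Fairness via adversarial attribute neighbourhood robust learning. arXiv:2210.06630.
- Q. Qi, Y. Luo, Z. Xu, S. Ji and T. Yang (2021). Stochastic optimization of areas under precision-recall curves with provable convergence. *NeurIPS*. arXiv:2104.08736.
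- S. J. Reddi, S. Kale and S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*. arXiv:1904.09237.
- H. Shen and T. Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.
- B. Wang and T. Yang (2022). Finite-sum coupled compositional stochastic optimization: theory and applications. *ICML*. arXiv:2202.12396.
- G. Wang, M. Yang, L. Zhang and T. Yang (2022). Momentum accelerates the convergence of stochastic AUPRC maximization. *AISTATS*. arXiv:2107.01173.
- M. Wang, E. X. Fang and H. Liu (2017). Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming* 161.

## Appendix

### A.1 Theoretical Analysis

**Assumption 1.** *The following hold with constants independent of $i$ and $j$.*

*(a) Each $\ell_j$ takes values in $[0,M]$, is Lipschitz, and has a Lipschitz gradient.*

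*(b) Each $s_{ij}$ is Lipschitz and has a Lipschitz gradient, and $\tau\ge\tau_0>0$.*

*(c) The threshold satisfies $\underline u\le[g_i(w)]_2$ for all $i,w$. The initial vectors $h_1$ and $\hat v_1\ge0$ are bounded by a constant, and each $u_{i,1}$ lies in*

$$
\Omega=\{x\in\Omega_0:x_2\ge\underline u\},\qquad
\Omega_0=[0,Me^{1/\tau_0}]\times[e^{-1/\tau_0},e^{1/\tau_0}].
$$

**Remark.** These are the conditions under which Qi et al. work, though some appear only in their lemmas.

- Part (a) is their Assumption 1(b), with the nonnegativity used in their Lemma 1. That lemma also contains the conditions on $\tau$ and on the threshold, which they call $u_0$.
- The regularity of $s_{ij}$ is automatic for RAAN. For RL-RAAN they use it without listing it, when they take the first two derivatives of $z_i^\top z_j$ to be bounded in proving their Lemma 2.
- They initialize $u_{i,1}$ by a sample estimate of $g_i$, which lies in $\Omega$ once clipped.
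- Their assumptions on the initial gap and on the variances follow from (a) and (b).

Let $\mathbb E_t$ denote expectation given everything before iteration $t$, so that $w_t,u_t,h_t,D_t$ are known. Given $i\in\mathcal B_t$, the law of $\widehat{\mathcal P}_i$ is invariant under permutations of $\mathcal P_i$. Hence

$$
\Pr\nolimits_t(i\in\mathcal B_t)=\frac Bn,\qquad
\mathbb E_t\big[(\hat g_i,\nabla\hat g_i)(w_t)\,\big|\,i\in\mathcal B_t\big]=(g_i,\nabla g_i)(w_t).\tag{1}
$$

For $\lambda\in[0,1]$, define the penalty function on $\mathbb R^d\times\Omega^n$ by

$$
\Phi(w,u)=R(w)+\lambda Q(w,u),\qquad Q(w,u)=\frac1n\sum_{i=1}^n\|u_i-g_i(w)\|^2.
$$

Its gradient in $w$ is

$$
\nabla_w\Phi(w,u)=\nabla R(w)-\frac{2\lambda}n\sum_{i=1}^n\nabla g_i(w)^\top\big(u_i-g_i(w)\big).\tag{2}
$$

The weight $\lambda$ plays no role in the algorithm, and all constants below are uniform in $\lambda\in[0,1]$.

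**Lemma 1.** *Let Assumption 1 hold and let $0<\gamma\le1$.*

*(i) All $g_i(w)$ and $u_{i,t}$ lie in $\Omega$, and $\|u_{i,t+1}-u_{i,t}\|=O(\gamma)$.*

*(ii) The maps $g_{ij}$, $\nabla g_{ij}$, $\nabla f|_\Omega$, $\nabla R$, $\Phi$ and $\nabla_w\Phi$ are bounded and Lipschitz with $O(1)$ constants. For the last two, distance is measured by $\|w-w'\|+\max_i\|u_i-u_i'\|$.*

*(iii) The norms of $G_t$, $h_t$ and $D_t$ are $O(1)$, so $\|w_{t+1}-w_t\|=O(\alpha)$. Moreover, $D_t\succeq D_{t+1}\succeq\mu I$ for a constant $\mu>0$.*

*Proof.* (i) The convex set $\Omega_0$ contains every $g_{ij}(w)$, hence every $\hat g_i(w)$ and $g_i(w)$. By (c), $g_i(w)\in\Omega$. The map $\Pi$ is nonexpansive, fixes $\Omega$ pointwise, and sends $\Omega_0$ into $\Omega$. So $u_{i,t}\in\Omega$ by induction, and it moves by at most $\gamma\operatorname{diam}\Omega_0$ per step.

(ii) The function $f$ is smooth on the compact box $\Omega_0$, and $\exp$ is smooth on $[-1/\tau_0,1/\tau_0]$. Each listed map is therefore built from bounded Lipschitz maps by averaging and a fixed number of sums, products and compositions.

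(iii) Parts (i) and (ii) bound $G_t$. The vector $h_t$ is a convex combination of $h_1,G_1,\dots,G_{t-1}$. Each coordinate of $\hat v_t$ is nonnegative, nondecreasing in $t$, and at most $\max\{\|\hat v_1\|,\sup_k\|G_k\|^2\}$. This gives the claims about $D_t$. ∎

### A.2 Proof of Theorem 1 (SGD-Style and Adam-Style Updates)

Both results of Section 4 follow from the next lemma, which is proved in A.2.1.

**Lemma 2.** *Under Assumption 1 there is a constant $K\ge1$ such that, whenever $0<\gamma\le1$ and $0<\alpha\le\gamma B/(Kn)$,*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla R(w_t)\|^2\Big]=O\Big(\frac1{\alpha T}+\gamma+\frac dT\Big).
$$

*The term $d/T$ is absent for SGD.*

*Proof of Theorem 1.* The parameters satisfy $1/(\alpha T)=\gamma<1$ and $n\alpha=\gamma^{3/2}$. If $K\sqrt\gamma\le1$, Lemma 2 applies and gives the claim. Otherwise $\gamma>K^{-2}$, and the claim holds because $\nabla R$ is bounded. ∎

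*Proof of Corollary 1.* Here $\gamma\le1$, $\alpha=\gamma B/(Kn)$ and $1/(\alpha T)=K\gamma$. Apply Lemma 2. ∎

#### A.2.1 Proof of Lemma 2

Write

$$
r_t=\nabla R(w_t),\qquad e_{i,t}=u_{i,t}-g_i(w_t),\qquad Q_t=Q(w_t,u_t),\qquad p_t=D_t\nabla_w\Phi(w_t,u_t).
$$

All four are known before iteration $t$. By Cauchy–Schwarz, $\frac1n\sum_i\|e_{i,t}\|\le\sqrt{Q_t}$.

**Choice of the weight.** In the definition of $G_t$, replace each $u_{i,t+1}$ by $g_i(w_t)$. By (1), the resulting vector has conditional mean $r_t$. By Lemma 1, the replacement changes the $i$-th summand by $O(\|e_{i,t}\|+\gamma)$, whichever samples are drawn. Using $\Pr_t(i\in\mathcal B_t)=B/n$ for the first estimate and (2) for the second, we get

$$
\mathbb E_tG_t=r_t+O(\delta_t),\qquad \nabla_w\Phi(w_t,u_t)=r_t+O(\delta_t),\qquad\text{where }\delta_t=\sqrt{Q_t}+\gamma.
$$

Since $D_t\succeq\mu I$ and $\|D_t\|=O(1)$, Young's inequality gives

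$$
\mathbb E_t[p_t^\top G_t]\ \ge\ \mu\|r_t\|^2-O\big(\|r_t\|\delta_t+\delta_t^2\big)\ \ge\ \frac\mu2\|r_t\|^2-K(Q_t+\gamma^2)\tag{3}
$$

for a constant $K\ge1$ that is valid for every $\lambda\in[0,1]$. This is the $K$ of the lemma. Now fix

$$\rho=\gamma B/n,\qquad\lambda=K\alpha/\rho.$$

The hypothesis on $\alpha$ ensures that $\lambda\le1$ and $\alpha\le\gamma$.

**The update of $u$.** If $i\in\mathcal B_t$, then because $\Pi$ is nonexpansive and fixes $g_i(w_t)$,

$$
\|u_{i,t+1}-g_i(w_t)\|^2\le\big\|(1-\gamma)e_{i,t}+\gamma\big(\hat g_i(w_t)-g_i(w_t)\big)\big\|^2.
$$

Given $i\in\mathcal B_t$, the cross term has mean zero by (1), so the right side has mean at most $(1-\gamma)\|e_{i,t}\|^2+O(\gamma^2)$. This case has probability $B/n$, and otherwise the entry is unchanged. Averaging over $i$ gives

$$
\mathbb E_t\Phi(w_t,u_{t+1})-\Phi(w_t,u_t)\ \le\ -\lambda\rho\, Q_t+O(\lambda\rho\gamma)\ =\ -\alpha KQ_t+O(\alpha\gamma).\tag{4}
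$$

**The update of $w$.** Put $q_t=p_t^\top h_t$, which is $O(1)$. Expanding $\Phi(\cdot,u_{t+1})$ about the new point $w_{t+1}$ gives

$$
\Phi(w_{t+1},u_{t+1})-\Phi(w_t,u_{t+1})=-\alpha q_{t+1}+O(\alpha^2).\tag{5}
$$

We claim that on every sample path,

$$
\sum_{t=1}^Tq_{t+1}=\sum_{t=1}^Tp_t^\top G_t+O(\gamma T+d).\tag{6}
$$

Indeed, $(1-\eta_1)G_t=h_{t+1}-\eta_1h_t$ gives the identity

$$
(1-\eta_1)\big(p_t^\top G_t-q_{t+1}\big)=\eta_1(q_{t+1}-q_t)+(p_t-p_{t+1})^\top h_{t+1}.\tag{7}
$$

The first term on the right telescopes to $O(1)$. For the second, Lemma 1 together with $\alpha\le\gamma$ and $D_t-D_{t+1}\succeq0$ gives

$$
\|p_t-p_{t+1}\|=O\big(\gamma+\operatorname{tr}(D_t-D_{t+1})\big).
$$

The traces telescope to at most $\operatorname{tr}D_1=O(d)$, which proves (6). For SGD, both $\eta_1$ and the traces vanish, so the error in (6) is $O(\gamma T)$.

**Summation.** Add (4) and (5), sum over $t$, and take expectations. Applying (6) and then (3),

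$$
\begin{aligned}
\mathbb E\big[\Phi(w_{T+1},u_{T+1})-\Phi(w_1,u_1)\big]
&\le-\alpha\sum_{t=1}^T\mathbb E\big[KQ_t+p_t^\top G_t\big]+O(\alpha\gamma T+\alpha d)\\
&\le-\frac{\alpha\mu}2\sum_{t=1}^T\mathbb E\|r_t\|^2+O(\alpha\gamma T+\alpha d).
\end{aligned}
$$

The left side is at least $-O(1)$ because $\Phi$ is bounded. Rearranging and dividing by $\alpha\mu T/2$ proves the lemma. ∎
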